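# Lower Bounds on the Arithmetic Cost of the Affine Scaling Optimal Path after Eigendecomposition or Arbitrary Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang and Zhu, in "Chin. Ann. Math., **29B**(3), 2008, 273–290", form the optimal path of an affine scaling trust region subproblem from the eigensystem of the $n\times n$ model Hessian $B$. We bound how much such information can save in exact real arithmetic, already for nonnegativity constraints. Let $\omega$ be the exponent of matrix multiplication. Given $B$ and its eigensystem, an algorithm using rational operations and sign tests needs $\Omega(n^\omega)$ multiplications and divisions to compute one point of the path. After arbitrary preprocessing of $B$ into $O(n^2)$ numbers, computing $n$ points needs $\Omega(n^\omega)$ operations, even if simple roots of polynomials may be extracted. In both cases the exponent is attained without preprocessing. With unlimited preprocessing and storage, $n$ points still need $\Omega(n^{2+6(\omega-2)/(12-\omega)})$ operations, so that $n^{2+o(1)}$ operations suffice if and only if $\omega=2$.

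**Keywords** Trust region, Affine scaling, Optimal path, Preprocessing, Matrix multiplication, Lower bound

**2020 MR Subject Classification** 90C60, 68Q17, 65K05

## 1 Introduction

We study the cost of solving the trust region subproblem

$$\min\ g^Tp+\tfrac12p^TBp+\tfrac12\widehat p^{\,T}C\widehat p\quad\text{s.t.}\quad D^{\frac12}\widehat p=p,\quad \|(p;\widehat p)\|\le\Delta, \tag{1.1}$$

where $B\in\mathbb R^{n\times n}$ is symmetric, $D=\operatorname{diag}(x)$, $C=\operatorname{diag}(c)$, $x>0$ and $c>0$. This is the affine scaling subproblem of Coleman and Li [10], as used by Wang and Zhu [17] for monotone variational inequalities, when the feasible set is the nonnegative orthant. There $x$ is the iterate, $g$ is the gradient of a merit function, $B$ approximates its Hessian, and $c$ holds the absolute values of multiplier estimates. We treat these as independent data. A lower bound for the orthant applies to every method that handles general linear constraints.

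Put $H=B+D^{-1}C$ and $E=I+D^{-1}$. Then (1.1) minimizes $\psi(p)=g^Tp+\frac12p^THp$ subject to $p^TEp\le\Delta^2$. Apart from the hard case, its solutions for varying $\Delta$ form the *optimal path*

$$p(\tau)=-(H+\tau^{-1}E)^{-1}g, \tag{1.2}$$

where $\tau\in(0,\infty]$ is such that $H+\tau^{-1}E$ is positive definite.

In unconstrained optimization, the eigensystem of $B$ gives the optimal path in closed form after $O(n^2)$ further operations (see [7]). Wang and Zhu [17, (3.1)] propose a formula of the same kind for the affine scaling subproblem. Their derivation takes the feasible subspace to be spanned by eigenvectors of $\operatorname{diag}(B,C)$, which for (1.1) happens only if $B=C$ (Proposition 3.1). One may still hope that another formula, or another factorization of $B$, gives the same saving. Only $O(n)$ data are involved besides $B$, and a fixed $B$ could serve many iterations. Irving [12] asked a similar question about linear systems with a fixed matrix and a varying diagonal.

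The lower bounds known to us do not decide the matter. Baur and Strassen [4] reduced matrix multiplication to the determinant, and Bürgisser, Karpinski and Lickteig [9] reduced it to several other problems of linear algebra. The closest result is due to Andrews [1], who, building on [2], showed that every nonzero multiple of the determinant is as hard as matrix multiplication. After denominators are cleared, this applies to a general linear system, and we claim no novelty for that consequence. Bafna and Vyas [3] gave conditional bounds for approximate solutions, and Dereziński, Epperly and Meyer [11] gave bounds on the number of matrix-vector products. None of these results lets the algorithm hold a factorization of the dense part of its input. Once the eigensystem of $B$ is known, both $\det B$ and $B^{-1}g$ are cheap. The classical parameter-counting method for computations with preprocessing (see [8]) cannot give more than order $n^2$, the number of entries of $B$.

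We prove the following results for computation trees in exact real arithmetic.

1. Suppose that $B$, its eigensystem and any fixed number of matrix functions of $B$ are supplied. With rational operations and sign tests, one point of (1.2) needs $\Omega(n^\omega)$ multiplications and divisions. This holds for every simple spectrum and on every nonempty open set of inputs (Theorem 4.1).
2. Suppose that $B$ is preprocessed in any way, and that each run reads at most $s$ stored numbers, where $n^2\le s\le n^3$. Then $n$ points of (1.2) need $\Omega\big(n^\omega(n^2/s)^{1-\omega/6}\big)$ operations, even if simple polynomial roots are available (Theorem 5.1).
3. If a separate algorithm may be designed for each $B$, then $n$ points still need $\Omega\big(n^{2+6(\omega-2)/(12-\omega)}\big)$ operations (Corollary 5.1).

Without preprocessing, $n$ points can be computed in $O(n^{\omega+\epsilon})$ operations. Hence the exponent is sharp in the first result, and in the second for $s=O(n^2)$. The bounds hold whatever the value of $\omega$, but they are superquadratic only if $\omega>2$, which is open. A recent preprint [15] gives $\omega\le9/4$.

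The first proof uses large affine families of complex orthogonal matrices along which the whole eigendecomposition varies affinely, so that it supplies no products. The second differentiates many subproblems twice with respect to their common matrix $B$, and shows that the stored numbers cannot account for all the matrix products that appear.

Section 2 describes the model of computation and the algebraic tools. Section 3 examines the formula of [17] and gives the upper bound. Sections 4 and 5 prove the lower bounds.

## 2 Preliminaries

An algorithm is a finite *computation tree* over $\mathbb R$ (see [8]). An internal node either applies one of $+,-,\times,\div$ to inputs, real constants or earlier values, or branches on the sign of a value. A leaf lists the outputs. No division by zero may occur on an admissible input. Additions, subtractions and multiplications by constants are *linear* operations, and all other arithmetic operations are *essential*.

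In Section 5 we also allow *root operations*. A root operation returns the $j$th smallest real root, required to be simple, of a polynomial whose coefficients are available values. It counts as one essential operation. The *running time* counts all nodes visited, with root operations and leaves charged by their number of operands.

The *rank* of a complex trilinear form is the least number of products of linear forms, one in each argument, that sum to it. Its *border rank* $\underline R$ is the least $R$ such that it is a limit of forms of rank at most $R$. We write $\langle a,b,e\rangle$ for the form $\operatorname{tr}(XYZ)$ on matrices of sizes $a\times b$, $b\times e$ and $e\times a$. The exponent $\omega\in[2,3]$ is the same over $\mathbb R$ and $\mathbb C$.

**Proposition 2.1** (see [8]) *The trilinear forms of border rank at most $R$ on given spaces form a Zariski closed cone. Linear substitutions in the arguments do not increase border rank. Moreover, $\underline R(\langle a,b,e\rangle)\ge(abe)^{\omega/3}$.*

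**Proposition 2.2** (see [6, Theorem 10.4]) *A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point.*

We apply this only to the *triangular group*, which acts on square matrices by $X\mapsto G_1XG_2$, with $G_1$ lower triangular, $G_2$ upper triangular, and both invertible.

The next lemma is a version of Strassen's truncation argument [16]. We denote by $u^{(j)}$ the homogeneous Taylor term of degree $j$ of a function $u$ at a given point.

**Lemma 2.1** *Consider a computation without branching that has at most $L$ essential operations. Suppose that it starts from affine functions and analytic functions $\alpha_1,\dots,\alpha_s$, and that its values are defined and analytic near a given point. Then there are linear forms $\ell_i,\ell_i'$ such that every value $u$ satisfies*

$$u^{(2)}\in\operatorname{span}\{\alpha_1^{(2)},\dots,\alpha_s^{(2)},\ \ell_1\ell_1',\dots,\ell_L\ell_L'\}.$$

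*If $s=0$ and there are no root operations, then also $u^{(3)}=\sum_{i=1}^L\ell_i\ell_i'\ell_i''$, with linear forms $\ell_i''$ depending on $u$.*

**Proof** Linear operations preserve both properties. If $y=uw$, then

$$\begin{aligned}y^{(2)}&=u^{(1)}w^{(1)}+u^{(0)}w^{(2)}+w^{(0)}u^{(2)},\\ y^{(3)}&=u^{(1)}w^{(2)}+w^{(1)}u^{(2)}+u^{(0)}w^{(3)}+w^{(0)}u^{(3)}.\end{aligned}$$

So a multiplication needs only the new product $u^{(1)}w^{(1)}$. For a division $u=y/w$, solve the same identities for $u^{(2)}$ and $u^{(3)}$, using $w^{(0)}\neq0$.

If $y$ is a simple root of $\sum_iu_iy^i$, put $\pi(\zeta)=\sum_iu_i^{(0)}\zeta^i$ and $\eta=y^{(0)}$. Then $\pi'(\eta)\neq0$ and

$$-\pi'(\eta)y^{(2)}=\sum_i\eta^iu_i^{(2)}+y^{(1)}\Big(\tfrac12\pi''(\eta)y^{(1)}+\sum_{i\ge1}i\eta^{i-1}u_i^{(1)}\Big).$$

Again one new product suffices. $\square$

For a polynomial $q$, let $\rho(q)$ be the largest border rank of its third derivative, regarded as a trilinear form, at a complex point. By Proposition 2.1, affine substitutions do not increase $\rho$. Also, among polynomials of bounded degree, the condition $\rho\le R$ defines a Zariski closed cone.

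**Lemma 2.2** *Let $v$ be a value on a computation path that is followed by some admissible input and has at most $L$ essential operations, none of them root operations. There are real polynomials $P,Q$ in the input entries such that $Q\neq0$ and $v=P/Q$ at every admissible input following this path, and*

$$\rho(P),\ \rho(Q)\le12L+4.$$

**Proof** We maintain a polynomial $Q$ whose product with every value computed so far is a polynomial. Start with $Q=1$. After an essential multiplication replace $Q$ by $Q^2$, and after a division by $w$ replace $Q$ by $(wQ)Q$. Finally put $P=vQ$.

Both polynomials are computed with at most $3L+1$ essential operations. By Lemma 2.1, at a generic point their cubic Taylor terms are sums of $3L+1$ products of three linear forms. Each product is a sum of four cubes, because

$$24abe=(a+b+e)^3+(a-b-e)^3-(a+b-e)^3-(a-b+e)^3.$$

Thus the third derivatives have rank at most $12L+4$ at generic points, and border rank at most $12L+4$ everywhere. $\square$

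The following lemma is Andrews' theorem, stated for $\rho$. The degeneration to a product of minors is due to Andrews and Forbes. We include a proof of the form we need.

**Lemma 2.3** (cf. [1, 2]) *Let $X$ be a $3t\times3t$ matrix of variables, and let $q$ be a nonzero polynomial divisible by $\det X$. Then $\rho(q)\ge t^\omega$.*

**Proof** Consider the nonzero multiples $q'$ of $\det X$ with $\deg q'\le\deg q$ and $\rho(q')\le\rho(q)$. Up to scalars they form a nonempty projective variety on which the triangular group acts. Let $q'$ represent a fixed point.

The zero set of $q'$ is invariant, so it misses the dense orbit, which consists of the matrices whose leading principal minors $\delta_1,\dots,\delta_{3t}$ are all nonzero. These minors are irreducible polynomials. Hence, after scaling, $q'=\prod_i\delta_i^{e_i}$ with $e_i\ge0$ and $e_{3t}\ge1$. Substitute

$$X=\begin{bmatrix}I&X_1&0\\0&I&X_2\\X_3&0&I\end{bmatrix}$$

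with blocks of size $t$. Then $\delta_i=1$ for $i\le2t$, and $\delta_{2t+j}$ is the $j$th leading principal minor of $I+X_3X_1X_2$. The cubic Taylor term at zero is therefore $\operatorname{tr}(WX_3X_1X_2)$, where $W$ is diagonal and $W_{jj}=\sum_{i\ge2t+j}e_i\ge1$. So the third derivative restricts to a form equivalent to $\langle t,t,t\rangle$, and Proposition 2.1 applies. $\square$

## 3 Algorithm

The path in [17, (3.1)] is built from eigenvectors of $M=\operatorname{diag}(B,C)$ that are assumed to span the feasible subspace. For (1.1), this subspace is $\mathcal N=\{(p;D^{-1/2}p)\mid p\in\mathbb R^n\}$.

**Proposition 3.1** *The subspace $\mathcal N$ is spanned by eigenvectors of $M$ if and only if $B=C$.*

**Proof** As $M$ is symmetric, the condition says that $M\mathcal N\subseteq\mathcal N$. This means that $CD^{-1/2}p=D^{-1/2}Bp$ for all $p$. Since $C$ and $D$ commute, this is equivalent to $B=C$. $\square$

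The true path can be evaluated by standard tools. Let $\tau_1,\dots,\tau_n$ be parameters at which (1.2) is defined, and put $\nu_j=1/\tau_j$.

**Algorithm**

**Step 1** Form $A=E^{-1}H$ and $w=E^{-1}g$. Compute the characteristic polynomial $\chi$ of $A$ by the method of Keller-Gehrig [13].

**Step 2** Compute the matrix $[w,Aw,\dots,A^{n-1}w]$ by repeatedly squaring $A$ and doubling the number of columns.

**Step 3** For each $j$, compute $\chi(-\nu_j)$ and the coefficients of $\chi_j(\zeta)=(\chi(\zeta)-\chi(-\nu_j))/(\zeta+\nu_j)$.

**Step 4** Return $\chi_j(A)w/\chi(-\nu_j)$ for $j=1,\dots,n$.

**Proposition 3.2** *For every $\epsilon>0$, the algorithm returns $p(\tau_1),\dots,p(\tau_n)$ in running time $O(n^{\omega+\epsilon})$, without root operations. Step 1 also decides whether $H$ is positive definite.*

**Proof** We have $p(\tau_j)=-(A+\nu_jI)^{-1}w$, and the Cayley–Hamilton theorem gives $(A+\nu_jI)\chi_j(A)=-\chi(-\nu_j)I$. This proves correctness.

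Step 1 costs $O(n^{\omega+\epsilon})$ by [13]. Step 2 uses $O(\log n)$ matrix products, Step 3 costs $O(n^2)$, and Step 4 uses one matrix product. Finally, $A$ is similar to $E^{-1/2}HE^{-1/2}$, so $H$ is positive definite exactly when the coefficients of $\chi$ alternate strictly in sign. $\square$

## 4 Lower Bound with the Eigensystem Given

In this section there are no root operations. We fix as many data as possible, which only strengthens the lower bound, since fixed data may be built into the tree.

**Assumption A1** *The following are fixed: real diagonal matrices $\Lambda_1,\dots,\Lambda_J$, of which $\Lambda=\Lambda_1$ has distinct diagonal entries $\lambda_1,\dots,\lambda_n$; vectors $x>0$ and $g\ne0$; and $\tau\in(0,\infty]$. Moreover,*

$$t\overset{\rm def}=\Big\lfloor\frac n{6(J+2)}\Big\rfloor\ge1.$$

The variable data are $U\in SO(n)$ and $c>0$, and $B=U\Lambda U^T$. Put $d_i=c_i/x_i+\tau^{-1}(1+1/x_i)$. The map $c\mapsto d$ is affine and invertible, so we may use $d$ in place of $c$. The tree receives

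$$z(U,d)=(U,\ U\Lambda_1U^T,\dots,U\Lambda_JU^T,\ d).$$

Thus it has $B$, its eigensystem, and $J-1$ further matrices such as $B^{-1}$ or $(B+\tau^{-1}I)^{-1}$. Define

$$K=H+\tau^{-1}E=U\Lambda U^T+\operatorname{diag}(d),\qquad h(U,d)=\det K,\qquad a(U,d)=g^T\operatorname{adj}(K)g.$$

Call $U$ *regular* if no off-diagonal entry of $U\Lambda U^T$ vanishes. Each such entry is analytic on the connected manifold $SO(n)$ and is nonzero at a suitable plane rotation. Hence the regular matrices form a dense open set.

**Lemma 4.1** *If $U$ is regular, then $h(U,\cdot)$ is irreducible in $\mathbb R[d]$ and does not divide $a(U,\cdot)$.*

**Proof** The polynomial $h$ has degree one in each $d_i$, so two nonconstant factors would involve disjoint sets of variables. Take $d_i$ from one set and $d_j$ from the other. The coefficient of $\prod_{k\neq i,j}d_k$ in $h$ is

$$(d_i+B_{ii})(d_j+B_{jj})-B_{ij}^2.$$

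It would be the product of a polynomial in $d_i$ and a polynomial in $d_j$, which forces $B_{ij}=0$. This proves irreducibility.

The highest homogeneous part of $a$ is $\sum_ig_i^2\prod_{k\neq i}d_k$. So $a$ is nonzero and has smaller degree than $h$. $\square$

For a polynomial $q$ in the input entries, write $\bar q(U,d)=q(z(U,d))$. The next lemma is the main step. It shows that the relations among the inputs do not help to compute a multiple of $h$.

**Lemma 4.2** *Let Assumption A1 hold, and let $q$ be a real polynomial such that $\bar q$ is not identically zero on $SO(n)\times\mathbb R^n$. If $h(U,\cdot)$ divides $\bar q(U,\cdot)$ for all $U$ in a nonempty open subset of $SO(n)$, then $\rho(q)\ge t^\omega$.*

**Proof** We first extend the divisibility to complex orthogonal matrices. Regard $\bar q$ and $h$ as polynomials in $d$ whose coefficients are polynomials in the entries of $U$. Since $h$ equals $d_1\cdots d_n$ plus terms of lower degree in $d$, division gives

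$$\bar q=hq_1+q_2,$$

where no monomial of $q_2$ is divisible by $d_1\cdots d_n$. Every nonzero multiple of $h(U,\cdot)$ contains such a monomial. Hence the coefficients of $q_2$ vanish on an open subset of $SO(n)$, and therefore on $SO(n)$. By analytic continuation,

$$\bar q(U_0e^N,d)=h(U_0e^N,d)\,q_1(U_0e^N,d) \tag{4.1}$$

for every $U_0\in SO(n)$ and every complex skew-symmetric $N$.

Next we construct an affine family of inputs. Put $r=3t$ and choose $2r$ disjoint subsets of $\{1,\dots,n\}$, each of size $J+2$. Each subset supports a nonzero real vector $y$ solving the $J+1$ equations

$$\sum_iy_i=0,\qquad\sum_i(\Lambda_j)_{ii}\,y_i=0\quad(j=1,\dots,J).$$

For each $y$ choose a complex vector $v$ with $v_i^2=y_i$, and let $V\in\mathbb C^{n\times2r}$ have these vectors as columns. Then $V^TV=0$ and $V^T\Lambda_jV=0$ for all $j$, where transposes are taken without conjugation. For $X\in\mathbb C^{r\times r}$ put

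$$\Sigma(X)=\begin{bmatrix}0&X\\-X^T&0\end{bmatrix},\qquad N(X)=V\Sigma(X)V^T.$$

The matrix $N=N(X)$ is skew-symmetric, and $N^2=N\Lambda_jN=0$. Consequently

$$e^N=I+N,\qquad e^N\Lambda_j(e^N)^T=\Lambda_j+N\Lambda_j-\Lambda_jN. \tag{4.2}$$

So for fixed $(U_0,d_0)$, the entire input $z(U_0e^{N(X)},d_0)$ is an affine function of $X$.

We now compute the highest part of $h$ on this family. Let $K_0$ be the value of $K$ at $(U_0,d_0)$, and put $Z=U_0[V,\ \Lambda V]$. By (4.2), the matrix $K$ on the family is

$$K(X)=K_0+Z\Theta(X)Z^T,\qquad\Theta(X)=\begin{bmatrix}0&\Sigma(X)\\-\Sigma(X)&0\end{bmatrix}.$$

If $K_0$ is invertible, then $\det K(X)=\det K_0\cdot\det(I_{4r}+\Theta(X)Z^TK_0^{-1}Z)$. This polynomial has degree at most $4r$, and its part of degree $4r$ is

$$\pm\det K_0\cdot\det(Z^TK_0^{-1}Z)\cdot(\det X)^4. \tag{4.3}$$

To see that (4.3) can be nonzero, take $U_0=I$ and write $K_0^{-1}=\operatorname{diag}(\kappa)$. After a permutation, $Z^TK_0^{-1}Z$ is block diagonal, with one $2\times2$ block for each $y$. The determinant of that block is

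$$\sum_{i<k}\kappa_i\kappa_k\,y_iy_k(\lambda_i-\lambda_k)^2.$$

This is a nonzero polynomial in $\kappa$, because $y$ has at least two nonzero entries and the $\lambda_i$ are distinct.

Thus none of the analytic functions $\bar q$, $\det K_0$ and $\det(Z^T\operatorname{adj}(K_0)Z)$ vanishes identically on the connected manifold $SO(n)\times\mathbb R^n$. Choose $(U_0,d_0)$ at which all three are nonzero, and put

$$q_0(X)=\bar q(U_0e^{N(X)},d_0).$$

Then $q_0(0)\neq0$, and $\rho(q_0)\le\rho(q)$ because the substitution is affine. By (4.1), $\det K(X)$ divides $q_0$. By (4.3), the highest homogeneous part $q_*$ of $q_0$ is a nonzero multiple of $\det X$. Since

$$q_*(X)=\lim_{\epsilon\to0}\epsilon^{\deg q_0}q_0(X/\epsilon),$$

Lemma 2.3 gives $t^\omega\le\rho(q_*)\le\rho(q_0)\le\rho(q)$. $\square$

**Theorem 4.1** *Let Assumption A1 hold. Suppose that a computation tree without root operations receives $z(U,d)$, uses at most $L$ essential operations, and performs one of the following tasks.*

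(a) *It computes $p(\tau)$, or only $g^Tp(\tau)$, on a nonempty open set of pairs $(U,d)$ for which $K$ is positive definite.*

(b) *For some fixed $\beta\in(0,1]$, it returns a vector $p$ with $\psi(p)\le\beta\min_{\mathbb R^n}\psi$ whenever $H$ is positive definite.*

(c) *It distinguishes the inputs for which $H$ is positive definite from those for which $H$ has a negative eigenvalue.*

*In* (b) *and* (c), *take $\tau=\infty$ and assume that $\Lambda$ has a negative entry. Then*

$$L\ge\frac{t^\omega-4}{12}.$$

**Proof** Suppose that $12L+4<t^\omega$. Apply Lemma 2.2 to every value at every node reached by an admissible input. Let $\mathcal P$ be the finite set of resulting functions $\bar P,\bar Q$, omitting those that vanish identically on $SO(n)\times\mathbb R^n$. No denominator is omitted. By Lemma 4.2, no member of $\mathcal P$ is divisible by $h(U,\cdot)$ for all $U$ in a nonempty open set.

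Call $(U,d)$ *ordinary* if no member of $\mathcal P$ vanishes there. Near an ordinary point, every tested value is either identically zero or of constant sign. By induction along the tree, all admissible inputs near such a point follow the same path, and their outputs are bounded.

(a) Since $g$ is fixed, $g^Tp(\tau)$ is obtained from $p(\tau)$ by linear operations. So we may assume that the output is $g^Tp(\tau)=-a/h$. Choose an ordinary admissible point with $U$ regular. Near it we have $\bar Ph=-a\bar Q$ for one pair $P,Q$. For every $U$ in an open set, this is an identity in $\mathbb R[d]$. By Lemma 4.1, $h(U,\cdot)$ divides $\bar Q(U,\cdot)$, a contradiction.

(b), (c) Here $K=H$, and $c>0$ means $d>0$. Write $d=(d',d_n)$ and

$$H=\begin{bmatrix}H'&b\\b^T&B_{nn}+d_n\end{bmatrix},\qquad\gamma(U,d')=b^T(H')^{-1}b-B_{nn}.$$

Let $\mathcal O$ be the set of pairs $(U,d')$ such that $U$ is regular, $B_{nn}<0$, $d'>0$, and $H'$ is positive definite. It is open, and it is nonempty because $\Lambda$ has a negative entry. On $\mathcal O$ we have $\gamma>0$ and $h=(d_n-\gamma)\det H'$.

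Suppose that a member of $\mathcal P\cup\{a\}$ vanishes at $(U,d',\gamma(U,d'))$ for all $(U,d')$ in a nonempty open subset of $\mathcal O$. For an open set of regular $U$, it is then divisible by $h(U,\cdot)$ in $\mathbb R(d')[d_n]$. By irreducibility and Gauss's lemma, it is divisible in $\mathbb R[d]$ as well. This contradicts Lemma 4.1 or Lemma 4.2. Hence the graph of $\gamma$ contains an ordinary point at which $a\ne0$.

At this point, increasing $d_n$ slightly makes $H$ positive definite, and decreasing it makes $\det H$ negative. Both inputs reach the same leaf, which contradicts (c). Moreover, $\min\psi=-a/(2h)\to-\infty$ as $d_n\downarrow\gamma$, whereas the output $p$, and hence $\psi(p)$, stays bounded. This contradicts (b). $\square$

For fixed $J$, Theorem 4.1 and Proposition 3.2 show that all three tasks have exponent exactly $\omega$. Part (a) applies even when $K$ is arbitrarily well conditioned.

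Parts (b) and (c) limit any strengthening of the Cauchy-type decrease in [17, Lemma 4.1]. A Cauchy step needs only one product with $B$. By contrast, a solver that attains a fixed fraction of the optimal decrease in (1.1) for all data performs task (c) with $O(n^2)$ extra operations: run it with $g=0$ and test the sign of $\psi(p)$.

## 5 Lower Bound with Arbitrary Preprocessing

We now let the preprocessing be arbitrary, and we allow root operations.

**Assumption A2** *The numbers $\tau_1,\dots,\tau_n\in(0,\infty)$ are fixed and distinct. The set $\mathcal B$ is a nonempty open set of symmetric positive definite matrices, and $\mathcal D$ is a nonempty open set of triples $(x,c,g)$ with $x>0$ and $c>0$.*

A *scheme* consists of a finite list of trees and a rule that assigns to each $B\in\mathcal B$ one of the trees and a table $\alpha(B)$ of real numbers. On input $(\alpha(B),x,c,g)$, the assigned tree must return $p(\tau_1),\dots,p(\tau_n)$, for every $(x,c,g)\in\mathcal D$. The rule need not be computable or continuous. The tree has no other access to $B$, and the table entries count as inputs.

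For a trilinear form $\mathcal T$, let $\underline R_s(\mathcal T)$ be the least border rank obtained by restricting its third argument to a subspace of codimension at most $s$. Linear substitutions do not increase $\underline R_s$, since taking a preimage does not increase codimension. The condition $\underline R_s\le R$ is Zariski closed, because it is the projection of a closed condition along a Grassmannian.

The next lemma follows the border substitution method of Landsberg and Michałek [14].

**Lemma 5.1** *If $s\le u^2$, then $\underline R_s(\langle2u,b,2u\rangle)\ge(u^2b)^{\omega/3}$.*

**Proof** The subspaces of codimension $s$ in $\mathbb C^{2u\times2u}$ that attain $\underline R_s$ form a nonempty projective variety. The triangular group preserves it, because its action on the third argument of $\operatorname{tr}(XYZ)$ can be absorbed into $X$ and $Y$. Let $\mathcal W$ be a fixed point.

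Invariance under row and column scalings shows that $\mathcal W$ is spanned by matrix units. Invariance under triangular matrices shows that if the unit in position $(i,j)$ is missing from $\mathcal W$, then so is every unit in a position $(i',j')$ with $i'\le i$ and $j'\le j$. In that case $ij\le s\le u^2$. Hence $\mathcal W$ contains the whole lower right $u\times u$ block. Restricting to that block gives $\langle u,b,u\rangle$, and Proposition 2.1 applies. $\square$

In this section we use the coordinates $d_i=c_i/x_i$ and $e_i=1+1/x_i$, in which $\mathcal D$ is again open. Put $\nu_j=1/\tau_j$. Given $B$ and $k$ triples $(d^l,e^l,g^l)$, define

$$R_{lj}=\big(B+\operatorname{diag}(d^l)+\nu_j\operatorname{diag}(e^l)\big)^{-1}$$

and the trilinear form

$$\mathcal T(X,Y,w)=\sum_{l=1}^k\sum_{j=1}^nw_{lj}^TR_{lj}(XR_{lj}Y+YR_{lj}X)R_{lj}g^l. \tag{5.1}$$

Here $X$ and $Y$ are complex symmetric matrices, and each $w_{lj}$ lies in $\mathbb C^n$.

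**Lemma 5.2** *Let Assumption A2 hold. Suppose that each run of a scheme reads at most $s$ table entries and uses at most $L$ essential operations. Then $\underline R_s(\mathcal T)\le2kL$ for every real symmetric $B$ and all real triples for which the inverses $R_{lj}$ exist, whether or not they lie in $\mathcal B$ and $\mathcal D$.*

**Proof** We use three standard facts (see [5]). Sets defined from semialgebraic sets by real quantifiers are semialgebraic. A semialgebraic relation with nonempty fibers has a semialgebraic selection. A semialgebraic function on an open set is analytic outside a nowhere dense semialgebraic set.

Shrink $\mathcal B$ and $\mathcal D$ to balls. For each tree, consider the pairs $(B,\alpha)$ such that, for all data in $\mathcal D$, the run is well defined, respects the bounds $s$ and $L$, and is correct. This set is semialgebraic. The projections of these finitely many sets cover $\mathcal B$, so one of them contains a ball. On that ball we may use a single tree and replace the table by a semialgebraic function of $B$. After shrinking both balls again, all inputs follow one path, and the table and all computed values are analytic. In particular, all runs read the same entries, say $\alpha_1,\dots,\alpha_s$.

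Fix $B$ and $k$ triples in these balls, and expand the $k$ runs at $B+X$ in powers of $X$. The quadratic term of the output indexed by $(l,j)$ is $-R_{lj}XR_{lj}XR_{lj}g^l$. Lemma 2.1 gives

$$\sum_{l,j}w_{lj}^TR_{lj}XR_{lj}XR_{lj}g^l=\sum_{i=1}^s\xi_i(w)\,\alpha_i^{(2)}(X)+\sum_{i=1}^{kL}\eta_i(w)\,\ell_i(X)\ell_i'(X),$$

where $\xi_i$ and $\eta_i$ are linear forms. The first sum on the right has only $s$ terms, however large $k$ is, because the runs share their table. It vanishes on the common kernel of the $\xi_i$, which has codimension at most $s$. Polarization in $X$ shows that $\mathcal T$ has rank at most $2kL$ on this kernel.

Thus $\underline R_s(\mathcal T)\le2kL$ on a nonempty open set of parameters. The coefficients of $\mathcal T$ are rational in the parameters, and the inequality is a Zariski closed condition. It therefore holds wherever the inverses exist. $\square$

We now choose the parameters so that $t^2$ subproblems encode one large matrix product.

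**Lemma 5.3** *Under the hypotheses of Lemma 5.2, let $t$ and $b$ be positive integers with $m=tb\le n/4$. Then*

$$\underline R_s(\langle mt,b,mt\rangle)\le2t^2L.$$

**Proof** Split the coordinates into sets $I_1,\dots,I_4$ of size $m$ and a remainder $I_5$. Split each of $I_2$ and $I_3$ into $t$ parts of size $b$. Let $B$ have the $b\times b$ identity matrix in the block joining any part of $I_2$ to any part of $I_3$, and in the transposed block. Let all its other entries be zero.

Use $k=t^2$ triples, indexed by $l=(\mu,\mu')\in\{1,\dots,t\}^2$ and depending on a large parameter $\theta$:

- On $I_1\cup I_5$, set $d=1$, $e=0$ and $g=0$.
- On $I_2\cup I_3$, set $e=0$ and $g=0$. Set $d=0$ on part $\mu$ of $I_2$ and on part $\mu'$ of $I_3$, and $d=\theta$ on the other parts.
- On $I_4$, set $d=(1,2,\dots,m)$, $e=1$ and $g=1$.

On the two selected parts, the matrix to be inverted has the invertible principal submatrix $\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. By block inversion, $R_{lj}$ exists for large $\theta$ and converges as $\theta\to\infty$. The limit is the identity on $I_1\cup I_5$. It exchanges the two selected parts and annihilates the rest of $I_2\cup I_3$. It maps $g^l$ to the vector

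$$v_j=\Big(\frac1{1+\nu_j},\dots,\frac1{m+\nu_j}\Big)^T$$

supported on $I_4$. By Lemma 5.2 and closedness, the limiting form satisfies $\underline R_s(\mathcal T)\le2t^2L$. From now on $R_{lj}$ denotes the limit.

Restrict $X$ to have only its $(I_1,I_2)$ block and the transposed block nonzero. Write the former as $[X_1,\dots,X_t]$, with $X_\mu\in\mathbb C^{m\times b}$. Restrict $Y$ in the same way to its $(I_3,I_4)$ block, with block rows $Y_1,\dots,Y_t\in\mathbb C^{b\times m}$. Then $XR_{lj}g^l=0$, while

$$R_{lj}XR_{lj}YR_{lj}g^l=X_\mu Y_{\mu'}v_j,$$

supported on $I_1$. Restrict $w_{lj}$ to be supported on $I_1$ for $j\le m$ and to vanish for $j>m$. The form (5.1) becomes

$$\sum_{\mu,\mu'=1}^t\operatorname{tr}(X_\mu Y_{\mu'}Z_{\mu'\mu}),\qquad Z_{\mu'\mu}=\sum_{j=1}^mv_jw_{(\mu,\mu')j}^T.$$

The Cauchy matrix $[v_1,\dots,v_m]$ is invertible, since the $\nu_j$ are distinct. Hence the $Z_{\mu'\mu}$ range independently over all $m\times m$ matrices. Stacking the $X_\mu$ vertically and the $Y_{\mu'}$ horizontally identifies this form with $\langle mt,b,mt\rangle$. $\square$

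**Theorem 5.1** *There are absolute constants $\kappa>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $n^2\le s\le n^3$, and let Assumption A2 hold. If each run of a scheme reads at most $s$ table entries and uses at most $L$ essential operations, root operations included, then*

$$L\ge\kappa\,n^\omega\Big(\frac{n^2}s\Big)^{1-\frac\omega6}.$$

**Proof** Take $n_0=136^2$ and $t=\lceil16\sqrt s/n\rceil$. Then $t\le17\sqrt s/n\le n/8$. Put

$$b=2\lfloor n/(8t)\rfloor,\qquad m=tb,\qquad u=mt/2.$$

We have $n/8\le m\le n/4$, and $u$ is an integer with $u\ge\sqrt s$. Lemmas 5.1 and 5.3 give

$$2t^2L\ge(u^2b)^{\omega/3}=\Big(\frac{m^3t}4\Big)^{\omega/3}\ge\frac{n^\omega t^{\omega/3}}{2048}.$$

Thus $L\ge n^\omega t^{\omega/3-2}/4096$. The result follows from $t\le17(s/n^2)^{1/2}$. $\square$

In particular, no collection of $O(n^2)$ numbers derived from $B$ lowers the exponent in Proposition 3.2. This covers any fixed number of eigendecompositions, triangular factorizations and inverses, used together. We finally remove the limit on storage.

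**Corollary 5.1** *Let $n\ge n_0$ and let Assumption A2 hold. Suppose that for every $B\in\mathcal B$ there is a tree, depending on $B$ in any way and possibly using root operations, that computes $p(\tau_1),\dots,p(\tau_n)$ from $(x,c,g)\in\mathcal D$ in running time at most $T$. Then, for an absolute constant $\kappa'>0$,*

$$T\ge\kappa'n^\sigma,\qquad\sigma=2+\frac{6(\omega-2)}{12-\omega}.$$

*Such trees with $T=n^{2+o(1)}$ exist if and only if $\omega=2$.*

**Proof** Delete the nodes that are never reached, and move every constant into a table. Only finitely many trees remain, so we obtain a scheme. Each run reads at most $2T$ entries and uses at most $T$ essential operations. Also $T\ge n^2$, since there are $n^2$ outputs.

If $2T>n^3$, the bound holds because $\sigma<3$. Otherwise, Theorem 5.1 with $s=2T$ gives

$$T^{2-\omega/6}\ge\tfrac\kappa2\,n^{2+2\omega/3},$$

and $(2+2\omega/3)/(2-\omega/6)=\sigma$. If $\omega>2$, then $\sigma>2$. If $\omega=2$, Proposition 3.2 gives $T=n^{2+o(1)}$. $\square$

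These bounds also apply to closed forms of the type sought in [17]. Suppose that an algorithm produces numbers $\phi_i>0$ and vectors $w_i$ with

$$p(\tau)=\sum_{i=1}^n\frac{\tau}{1+\phi_i\tau}\,w_i.$$

In each coordinate, the fractions can be added and the sum evaluated at $n$ points in $O(n\log^2n)$ operations by fast polynomial arithmetic (see [8]). Therefore, if $\omega>2$, producing such a formula needs $\Omega(n^\omega)$ operations with $O(n^2)$ stored numbers, and $\Omega(n^\sigma)$ operations with unlimited storage.

Our results concern exact computation and, in Theorem 4.1(b), an approximation guarantee that is uniform in the data. They do not restrict approximate iterative methods whose cost grows with the accuracy or the condition number. Two questions are left open. One is whether $\sigma$ can be replaced by $\omega$ in Corollary 5.1. The other is whether a single point of the path remains hard when the eigensystem is replaced by arbitrary preprocessing.
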